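\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\overline{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}

\title{\bf Logarithmic convergence of truncated game representations for state constrained linear regulator problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear regulator problem with a logarithmic barrier on a ball can be written as an unconstrained linear quadratic game, and approximated by imposing a bound $M$ on the maximizing player. It is shown that the resulting error in the value is at least $c/\log M$ at every initial state of finite cost that satisfies an explicit tangency condition. On short horizons, such states exist for a triple integrator and for an open set of four dimensional plants. The exponent of the logarithm is sharp: for every linear time-invariant plant, finite horizon, and initial state of finite cost, the error is $O((\log M)^{-\theta})$ for all $\theta<1$. This upper bound requires no Slater, controllability, or inward pointing condition.
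\end{abstract}

\section{Introduction}

State constraints deprive the linear quadratic regulator of its solution by a differential Riccati equation (DRE). Dower, McEneaney, and Cantoni \cite{DMC} recover part of that structure when the constraint is a ball, enforced by a convex barrier. They write the barrier as a supremum of quadratics, and hand the choice of quadratic to an adversary, so that each action of the adversary defines a DRE. For computation, these actions are truncated at a level $M$. The truncated value is shown in \cite{DMC} to converge to the exact value as $M\to\infty$, but no rate is given. As the largest state weight available in the DREs is of order $M$, this rate determines how large a weight is needed for a given accuracy.

In this paper, the rate is studied for the logarithmic barrier, which is the one used in the computations of \cite{DMC}. The plant is time-invariant, the horizon is finite, and the initial state $x$ is fixed and has finite cost. With $E_M(x)$ denoting the error in the value, three results are obtained.
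\begin{enumerate}
\item[(i)] The times at which contact with the boundary is unavoidable form an explicit finite set. The error vanishes for large $M$ if and only if this set is empty (Theorem \ref{thm:exact}).
\item[(ii)] If $x$ is a boundary point satisfying the tangency condition \eqref{eq:critical}, then $E_M(x)\ge c/\log M$ for large $M$ (Theorem \ref{thm:lower}). An accuracy of $\ve$ then requires DRE weights of size $\exp(c/\ve)$.
\item[(iii)] In all cases, $E_M(x)=O((\log M)^{-\theta})$ for every $\theta<1$ (Theorem \ref{thm:upper}).
\end{enumerate}
The convergence theorem of \cite{DMC} therefore holds, for this barrier, with rate $(\log M)^{-\theta}$ when $\theta<1$, and fails with that rate when $\theta>1$. The end point $\theta=1$ is left open. The states in (ii) are exceptional, but they cannot always be removed by perturbing the plant.

Among related works, the game representation is extended to infinite horizons in \cite{BD}. Relaxed logarithmic barriers appear in \cite{HS}, and are analysed in discrete time in \cite{FE}. Interiority and convergence for the logarithmic barrier method are established in \cite{Mal}, on the assumption that optimal trajectories can be approximated by strictly feasible ones. That assumption fails in every case for which the truncation here remains inexact for all $M$. The proof of (iii) involves the repair of an almost feasible trajectory. Repairs that are linear in the violation are classical under an inward pointing condition \cite{Son,RV}, although linearity can fail for multiple constraints \cite{BBV}. A square root estimate holds for certain driftless systems under a Lie bracket condition \cite{CKR}. In finite dimensions, finite systems of convex quadratic inequalities admit H\"older error bounds without a constraint qualification \cite{WP}, whereas logarithmic error bounds arise for the exponential and log-determinant cones \cite{LLP,LLLP}. Here a logarithmic rate is produced by a single quadratic constraint and linear dynamics. No earlier counterpart of (ii) or (iii) appears to be available. The proof of (iii) borrows the test function method \cite{MP} and Bochner--Fej\'er kernels \cite{Bes}.

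The problem and its truncation are recalled in Section \ref{sec:problem}, where (i) is proved. The lower and upper bounds follow in Sections \ref{sec:lower} and \ref{sec:upper}, examples in Section \ref{sec:examples}, and conclusions in Section \ref{sec:conc}. An appendix contains the main technical lemma for the upper bound.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the $L^2$ norm, a prime denotes transposition, and $g_\pm\doteq\max(\pm g,0)$. Positive constants $c$, $C$ may change from line to line. They may depend on the problem data, $x$, and $\theta$, but never on $M$.

\section{The regulator problem and its truncation}
\label{sec:problem}

\subsection{Exact and truncated values}

Fix $t>0$, $A\in\R^{n\times n}$, and $B\in\R^{n\times m}\setminus\{0\}$. An input $u\in L^2([0,t];\R^m)$ defines a trajectory $\xi$ and its \emph{gap} $g$ by
\[
\dot\xi_s=A\xi_s+Bu_s,\qquad \xi_0=x,\qquad g_s\doteq1-|\xi_s|^2 .
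\]
The trajectory is \emph{feasible} if $g\ge0$. The radius of the ball has been scaled to one. As components of $u$ in $\ker B$ only add cost, $B$ is taken to be injective. Decorations on $u$ are inherited by $\xi$ and $g$.

Let $\Phi(\rho)\doteq-\log(1-\rho)$ for $\rho\in[0,1)$, and $\Phi(\rho)\doteq\infty$ for $\rho\ge1$. Given $K\ge-1$, $\kappa>0$, and a terminal cost $\Psi\doteq\frac12\langle\cdot-\bar x,P_t(\cdot-\bar x)\rangle$ with $P_t$ symmetric positive semidefinite, the problem of \cite{DMC} is
\begin{equation}
\W_t(x)\doteq\inf_uJ(u),\qquad
J(u)\doteq\tfrac12\int_0^tK|\xi_s|^2+\Phi(|\xi_s|^2)+\kappa|u_s|^2\,ds+\Psi(\xi_t).
\label{eq:W}
\end{equation}
For $M\ge0$, let $L\ge1$ solve $L-\log L-1=M$, so that $L/M\to1$ as $M\to\infty$. The truncated barrier is defined for $g\le1$ by
\[
\Phi^M(1-g)\doteq\max_{1\le\lambda\le L}\{1+\log\lambda-\lambda g\}
=\begin{cases}-\log g,&g\ge1/L,\\ 1+\log L-Lg,&g\le1/L.\end{cases}
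\]
It is convex, non-decreasing, continuously differentiable, and $L$-Lipschitz, with
\begin{equation}
\Phi(1-g)\ge\Phi^M(1-g)\ge\max\{-\log(g_++1/L),\,Lg_-\}.
\label{eq:PhiM}
\end{equation}
Replacing $\Phi$ by $\Phi^M$ in \eqref{eq:W} defines $J^M$ and $\W_t^M$. The quantity of interest is
\[
E_M(x)\doteq\W_t(x)-\W_t^M(x),\qquad x\in\dom\W_t\doteq\{x\,|\,\W_t(x)<\infty\}.
\]
For such $x$, $E_M(x)$ decreases to zero, and $J$, $J^M$ have unique minimizers $u^*$, $u^{M*}$ \cite[Theorems 3.7, 4.3]{DMC}. Moreover, $\W_t^M(x)$ is the value of the game in which an adversary selects a continuous $s\mapsto\lambda_s\in[1,L]$ in the maximum above \cite[Theorem 5.8]{DMC}. It is thus the best lower bound that a DRE with state weight $K+\lambda_s\le K+L$ supplies in this representation. As $K\rho+\Phi^M(\rho)\ge0$ and $\W_t^M\le\W_t$,
\begin{equation}
\|u^{M*}\|\le C,\qquad\int_0^t\Phi^M(|\xi^{M*}_s|^2)\,ds\le C.
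\label{eq:apriori}
\end{equation}

Two facts about the dynamics are used repeatedly. First, any two trajectories from $x$ differ by an element of the reachable subspace $\cR$ of $(A,B)$. On a fixed interval, any two points of $\cR$ can be joined using an input whose norm is at most $C$ times the sum of their norms. This is referred to as \emph{steering}.

Second, write $\xi=y+v$, with $v$ in the range $V$ of $B$, and $y\in V^\perp$. Then $\dot y=Fy+Gv$, where $F$, $G$ are the corresponding blocks of $A$. Every $v\in H^1([0,t];V)$ with the correct initial value is generated by the input $u=B^+(\dot v-A\xi)$, where $B^+$ is the pseudo-inverse. The gap is the concave functional
\begin{equation}
g[v]_s\doteq g^0_s-2\int_0^sk(s,\sigma)\,v_\sigma\,d\sigma-|(\cG v)_s|^2-|v_s|^2,
\label{eq:gap}
\end{equation}
in which $g^0_s\doteq1-|e^{Fs}y_0|^2$, $k(s,\sigma)\doteq(e^{Fs}y_0)'e^{F(s-\sigma)}G$, and $(\cG v)_s\doteq\int_0^se^{F(s-\sigma)}Gv_\sigma\,d\sigma$. This formula makes sense for any bounded measurable $v$. If $g^0_s=O(s^{2q})$ and $k(s,\sigma)=O(s^{q-1})$ for $0\le\sigma\le s$ and some $q>0$, then
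\begin{equation}
g[v]\ge-\ve\quad\Longrightarrow\quad\sup\nolimits_{[0,s]}|v|\le C(s^q+\sqrt\ve)
\label{eq:vbound}
\end{equation}
for $\ve\ge0$, because the supremum $\mu$ satisfies $\mu^2\le\ve+Cs^{2q}+Cs^q\mu$.

\subsection{Forced contact and exact truncation}

Let $\Pi$ be the orthogonal projection onto $\cR^\perp$. Let $Z$ consist of those $s\in[0,t]$ for which $|\Pi e^{As}x|=1$, together with $s=0$ if $|x|=1$.

\begin{lemma}
\label{lem:contact}
Given $x\in\dom\W_t$, the set $Z$ is finite, every feasible trajectory has $g=0$ on $Z$, and there is a feasible trajectory $\hat\xi$ with $\hat g>0$ on $[0,t]\setminus Z$.
\end{lemma}
\begin{proof}
As $\Pi\xi_s=\Pi e^{As}x$, every trajectory has $g\le0$ on $Z$. If $Z$ were infinite, analyticity would give $Z=[0,t]$, and hence $\W_t(x)=\infty$.

The union of the relatively open sets $\{g>0\}$, over all feasible trajectories, is covered by countably many of them. A convex combination of the corresponding inputs, with rapidly decreasing positive weights, yields a feasible $\hat\xi$ with $\hat g>0$ on the whole union. In particular, $\hat g>0$ almost everywhere.

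Suppose that $\hat g_{s_1}=0$ and $s_1\notin Z$. Then $s_1>0$, and $\eta_s\doteq-e^{A(s-s_1)}(I-\Pi)\hat\xi_{s_1}\in\cR$ satisfies $\langle\eta_s,\hat\xi_s\rangle<0$ on a closed interval around $s_1$. Choose this interval so that $\hat g>0$ at its end points, except that it ends at $t$ if $s_1=t$. Steer $\eta$ from and to zero on short adjacent intervals on which $\hat g>0$, and set $\eta\doteq0$ elsewhere. For small $\lambda>0$, the trajectory $\hat\xi+\lambda\eta$ is feasible and has a positive gap at $s_1$. This contradicts the choice of $\hat\xi$.
\end{proof}

The last step of the next proof is the usual interiority argument for logarithmic barriers, cf.\ \cite{Mal}.

\begin{theorem}
\label{thm:exact}
Let $x\in\dom\W_t$. If $Z=\emptyset$, then $E_M(x)=0$ for all large $M$. Otherwise, $E_M(x)>0$ for all $M$.
\end{theorem}
\begin{proof}
If $Z\ne\emptyset$, then $g^*<1/L$ on an interval, so that $J^M(u^*)<J(u^*)$.

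Suppose that $Z=\emptyset$, so that $\hat g\ge c$. Let $\xi$, $g$ correspond to $u^{M*}$, and let $\lambda\doteq\min(L,1/g_+)$, which is the derivative of $\Phi^M$ at $|\xi|^2$. Differentiating $J^M$ in the direction $\hat u-u^{M*}$ and using \eqref{eq:apriori},
\[
-C\le\int_0^t\lambda\,\langle\xi,\hat\xi-\xi\rangle\,ds\le\tfrac12\int_0^t\lambda\,(g-\hat g)\,ds .
\]
As $\lambda g\le1$, it follows that $\int_0^t\lambda\,ds\le C$. The stationarity condition
\[
\kappa\,u^{M*}_s=-B'\Big[e^{A'(t-s)}\nabla\Psi(\xi_t)+\int_s^te^{A'(\sigma-s)}(K+\lambda_\sigma)\,\xi_\sigma\,d\sigma\Big]
\]
then shows that $g$ is Lipschitz, uniformly in $M$. If $g_{s_1}\le1/L$ for some $s_1$, then $\lambda_s\ge(1/L+C|s-s_1|)^{-1}$, and so $\int_0^t\lambda\,ds\ge c\log L$. Hence $g>1/L$ throughout for large $M$, and $\W_t^M(x)=J(u^{M*})\ge\W_t(x)$.
\end{proof}

\section{A logarithmic lower bound}
\label{sec:lower}

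An initial state $x$ is called \emph{critical} if
\begin{equation}
|x|=1,\qquad B'x=0,\qquad\langle x,Fx\rangle=0,\qquad|Fx|^2+\langle x,F^2x\rangle=\tfrac14|G'x|^2>0 .
\label{eq:critical}
\end{equation}
The last condition says that the outward drift of $y$ can only just be offset, to second order in $s$. Set $\nu\doteq-\frac12G'x$. At such a state, feasibility imposes a one-sided constraint on $v$.

\begin{lemma}
\label{lem:hidden}
Let $x$ be critical. Then $x\in\dom\W_t$ for all sufficiently small $t$. Moreover, for any $t$, every feasible trajectory from $x$ satisfies
\begin{equation}
|v_s|\le Cs,\qquad\langle\nu,v_s\rangle\le|\nu|^2s+Cs^2,\qquad\int_0^ts^{-3}g_s\,ds<\infty .
\label{eq:hidden}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:critical}, $g^0_s=-|\nu|^2s^2+O(s^3)$ and $k(s,\sigma)=-2\nu'+O(s)$. Hence, if $v_s=\nu s+e_s$ with $e_s=O(s)$, then \eqref{eq:gap} becomes
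\begin{equation}
g_s=4\int_0^s\langle\nu,e_\sigma\rangle\,d\sigma-2s\langle\nu,e_s\rangle-|e_s|^2+O(s^3).
\label{eq:critgap}
\end{equation}
The choice $e_s=-\nu s^{3/2}$ gives $g_s=\frac25|\nu|^2s^{5/2}+O(s^3)$, which proves the first assertion.

For a feasible trajectory, \eqref{eq:vbound} with $q=1$ gives $|v_s|\le Cs$. Thus $\pi_s\doteq-2s^{-2}\int_0^s\langle\nu,e_\sigma\rangle\,d\sigma$ is bounded, and \eqref{eq:critgap} reads
\[
\dot\pi_s=s^{-3}(g_s+|e_s|^2)+O(1).
\]
Consequently $s^{-3}(g_s+|e_s|^2)$ is integrable. By Cauchy--Schwarz, $|\pi_s|^2\le C\int_0^s\sigma^{-3}|e_\sigma|^2d\sigma\to0$ as $s\to0$, so that $\pi_s\ge-Cs$. Finally, \eqref{eq:critgap} gives $2s\langle\nu,e_s\rangle\le-2s^2\pi_s+Cs^3\le Cs^3$.
\end{proof}

The truncated problem is able to evade this constraint. A violation on an interval of length $O(1/L)$ is cheap, and its benefit decays only logarithmically thereafter.

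\begin{theorem}
\label{thm:lower}
If $x\in\dom\W_t$ is critical, there is a $c>0$ such that $E_M(x)\ge c/\log M$ for all large $M$.
\end{theorem}
\begin{proof}
Let $\xi=y+v$ and $g$ correspond to $u^*$. Set $\epsilon\doteq1/\log_2L$, and assume that $\epsilon\le\frac14$. A length $h\in(0,1)$ is chosen at the end, and all constants are independent of $h$.

\emph{[Perturbation]} Define
\[
a(s)\doteq\tfrac\epsilon2\,(s/h)^{-\epsilon}\,(1-s/h)_+^3,\qquad\ell_s\doteq\int_0^s\sigma\,a(\sigma)\,d\sigma .
\]
As $a$ is non-increasing, $s\dot\ell_s\le2\ell_s$ and $\ell_s\le4\ell_{s/2}$. By inspection, $\ell$ is constant for $s\ge h$, and
\begin{equation}
0\le\dot\ell\le\epsilon h,\qquad c\epsilon h^2\le\ell_h\le\epsilon h^2,\qquad|\ddot\ell_s|+s\,|\dddot\ell_s|\le C\epsilon\,(s/h)^{-\epsilon}.
\label{eq:ell}
\end{equation}
For $0<\sigma<s\le h$,
\[
a(\sigma)-a(s)=\big[(s/\sigma)^\epsilon-1\big]\,a(s)+\Big[1-\Big(\frac{h-s}{h-\sigma}\Big)^3\Big]\,a(\sigma).
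\]
The second bracket is nonnegative, and is at least $s/(2h)$ for $\sigma\le s/2$. Multiplying by $4\sigma$ and integrating over $(0,s)$ yields
\begin{equation}
4\ell_s-2s\dot\ell_s\ge\epsilon s\dot\ell_s+\tfrac12\min(1,s/h)\,\ell_s ,
\label{eq:ellkey}
\end{equation}
and this is trivially true for $s\ge h$ as well.

\emph{[Change in the gap]} Let $\tilde v\doteq v+\nu\dot\ell$. Then $\tilde y_s-y_s=G\nu\,\ell_s+O(s\ell_s)$, $y_s=x+O(s)$, and $\langle x,G\nu\rangle=-2|\nu|^2$. Using \eqref{eq:hidden}, together with $0\le s\dot\ell_s\le2\ell_s$ and $\ell_s\le s$,
\[
\tilde g_s-g_s\ge|\nu|^2\,(4\ell_s-2s\dot\ell_s-\dot\ell_s^2)-Cs\ell_s .
\]
Fix $0<s_1<s_2<\min(t,1)$ such that $Cs_1\le|\nu|^2/4$ and $g>0$ on $[s_1,s_2]$, and require that $h\le s_1/2$. For $s\ge h/L=h\,2^{-1/\epsilon}$, note that $a(s)\le\epsilon$, so that $\dot\ell_s^2\le\epsilon s\dot\ell_s$. Hence, by \eqref{eq:ellkey},
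\begin{equation}
\tilde g_s-g_s\ge\begin{cases}-|\nu|^2\epsilon^2,&s\in[0,h/L],\\ \frac14|\nu|^2\min(1,s/h)\,\ell_s,&s\in[h/L,s_1].\end{cases}
\label{eq:gain}
\end{equation}
Use $\tilde v$ on $[0,s_1]$, steer the difference $\tilde\xi_{s_1}-\xi_{s_1}=O(\epsilon h^2)$ to zero on $[s_1,s_2]$, and follow $u^*$ afterwards. This defines $\tilde u$.

\emph{[Quadratic costs]} Note that $\sup|\tilde\xi-\xi|\le C\epsilon h$ and $\|\tilde u-u^*-B^+\nu\,\ddot\ell\|\le C\epsilon h$, while $\|\ddot\ell\|^2\le C\epsilon^2h$. The primitive $U_s\doteq\int_0^su^*_\sigma\,d\sigma=B^+(v_s-\int_0^sA\xi_\sigma\,d\sigma)$ is $O(s)$. Integrating by parts and using \eqref{eq:ell},
\[
\Big|\int_0^h\langle u^*_s,B^+\nu\rangle\,\ddot\ell_s\,ds\Big|=\Big|\int_0^h\langle U_s,B^+\nu\rangle\,\dddot\ell_s\,ds\Big|\le C\epsilon h .
\]
Thus the terms in \eqref{eq:W} other than the barrier increase by at most $C\epsilon h$.

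\emph{[Barrier cost]} Compare $\Phi^M(1-\tilde g)$ with $\Phi(1-g)$, using \eqref{eq:PhiM} and \eqref{eq:gain}. On $[0,h/L]$, the integral increases by at most $C\epsilon^2$, as $\Phi^M$ is $L$-Lipschitz. On $[s_1,s_2]$, it increases by at most $C\epsilon h^2$ for small $\epsilon$. Elsewhere the integrand does not increase. By \eqref{eq:hidden} and Markov's inequality, $g\le\zeta(h)\,h^2$ on at least half of $[h,2h]$, where $\zeta(h)\to0$ as $h\to0$. On that set, $\tilde g\ge g+c\epsilon h^2$. Altogether,
\[
J^M(\tilde u)-J(u^*)\le-\tfrac h4\log\big(1+c\epsilon/\zeta(h)\big)+C\epsilon h+C\epsilon^2 .
\]
Fix $h$ so that $c/\zeta(h)\ge8C$. The right-hand side is then at most $-C\epsilon h/2$ for all small $\epsilon$. As $\W_t^M(x)\le J^M(\tilde u)$ and $\epsilon=1/\log_2L$, the assertion follows.
\end{proof}

\begin{remark}
The proof uses only that $\Phi^M$ is a non-decreasing minorant of $\Phi$ that is $L$-Lipschitz on $[0,2]$. The bound $c/\log L$ therefore applies to every such relaxation, including the continuation of $\Phi$ by its second order Taylor polynomial.
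\end{remark}

\begin{remark}
\label{rem:interior}
For $x$ as in Theorem \ref{thm:lower} and $0\le\lambda<1$, the states $\lambda x$ have uniformly bounded cost and $Z=\emptyset$, as is seen from the trajectory $\lambda\xi^*$. The function $\W_t^M$ is finite and convex, hence continuous, and $\W_t=\sup_M\W_t^M$ is lower semicontinuous. It follows that $\sup_{0\le\lambda<1}E_M(\lambda x)\ge c/\log M$. No better rate can thus hold uniformly over strictly feasible initial states of bounded cost.
\end{remark}

\section{An upper bound for all plants}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
For every problem of the form \eqref{eq:W}, every $x\in\dom\W_t$, and every $\theta\in(0,1)$, there is a $C$ such that, for all large $M$,
\[
\tfrac\kappa2\,\|u^{M*}-u^*\|^2\le E_M(x)\le C\,(\log M)^{-\theta}.
\]
\end{theorem}

The proof proceeds by repairing the trajectory of $u^{M*}$, first next to a point of $Z$, and then globally. Fix $\theta\in(0,1)$ and $\bar U>0$, and for small $\ve>0$ set
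\[
\delta\doteq(\log(1/\ve))^{-\theta}.
\]
An input is called \emph{$\ve$-feasible} if $\|u\|\le\bar U$ and $g\ge-\ve$. The constants in the next two lemmas, and the threshold for $\ve$ to be small, do not depend on the $\ve$-feasible input. The constants are also independent of $\ve$.

\subsection{Repair next to a contact time}

\begin{lemma}
\label{lem:local}
Suppose that $|x|=1$, and that some trajectory from $x$ has a positive gap on $(0,s_*]$, where $s_*\le1$. There is an $n_0\ge1$ such that the following holds for all small $s_0>0$ and all small $\ve$. For every $\ve$-feasible input $u$ on $[0,s_*]$, there is an input $\tilde u$ on $[0,s_0]$ such that, on this interval,
\begin{gather}
\|\tilde u\|^2\le\|u\|^2+C\delta,\qquad|\tilde\xi-\xi|\le C\delta,
\label{eq:local1}\\
\tilde g_s\ge\big(1-C\delta\log(1/s)\big)_+\,(g_s)_++c\,\delta s^{n_0}.
\label{eq:local2}
\end{gather}
\end{lemma}
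\begin{proof}
Write $\tau\doteq\log(1/s)$ and $\pa\doteq s\,\frac d{ds}=-\frac d{d\tau}$. Functions of $s$ are also regarded as functions of $\tau$. A polynomial reference signal $\hat v$ with $\hat v_0=v_0$ is selected first.

\emph{[Case I: $v_0\ne0$]} Take $\hat v_s\doteq(1-C_1s)\,v_0$ with $C_1$ large. Then $g[\hat v]_s\ge s$ for small $s$. Set $q\doteq0$ and $n_0\doteq1$.

In the remaining cases $v_0=0$, so that $g^0_0=0$. Let $p\ge1$ and $d-1\ge0$ be the orders of vanishing, at the origin, of the analytic functions $g^0$ and $k$. They are not both infinite, as \eqref{eq:gap} would then exclude a positive gap. Hence \eqref{eq:vbound} holds with $q\doteq\min(d,p/2)$.

\emph{[Case II: $p<2d$]} For the trajectory with positive gap, \eqref{eq:gap} and \eqref{eq:vbound} give $0<g^0_s+o(s^p)$. The leading coefficient of $g^0$ is therefore positive. Take $\hat v\doteq0$ and $n_0\doteq p$, so that $g[\hat v]_s\ge cs^{n_0}$ for small $s$.

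Suppose next that $p\ge2d$. Let $\sum_{l=1}^dk_l\,s^{d-l}\sigma^{l-1}$ be the leading homogeneous part of $k$, and define
\[
\hat k(z)\doteq\sum_{l=1}^d\frac{k_l}{z+d+l},\qquad\nu\doteq-\hat k(0)',\qquad\gamma\doteq|\nu|^2+\lim_{s\to0}s^{-2d}g^0_s,\qquad\hat v_s\doteq\nu s^d .
\]
Write $2(\hat k(z)-\hat k(0))=N(z)/Q(z)$, where $Q(z)\doteq\prod_{l=1}^d(z+d+l)$. Then $N$ is a nonzero polynomial row vector of degree at most $d$, and $N(0)=0$. For bounded $w$, let $\chi$ be the solution of $Q(\pa)\chi=w$ that is bounded as $\tau\to\infty$, and set
\begin{equation}
\cP w\doteq N(\pa)\chi,\qquad\Gamma(w)\doteq-\cP w-|w|^2 .
\label{eq:Gamma}
\end{equation}
As $s^{-d-l}\int_0^s\sigma^{d+l-1}w\,d\sigma=(\pa+d+l)^{-1}w$, substitution in \eqref{eq:gap} yields
\begin{equation}
s^{-2d}\,g[\hat v+s^dw]=\gamma+\Gamma(w)+\mathcal E(w),
\label{eq:normal}
\end{equation}
where, for uniformly bounded $w$ and $\tilde w$,
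\begin{equation}
|\mathcal E(w)|\le Cs,\qquad|\mathcal E(w)-\mathcal E(\tilde w)|\le C\int_0^s|w-\tilde w|\,d\sigma .
\label{eq:E}
\end{equation}
Since $N(0)=0$, $\cP w$ is the $\tau$-derivative of a bounded function. By \eqref{eq:vbound}, the trajectory with positive gap corresponds to a bounded $w$. Averaging \eqref{eq:normal} for it over long intervals of $\tau$ shows that $\gamma\ge0$.

\emph{[Case III: $p\ge2d$, $\gamma>0$]} Here $g[\hat v]_s\ge cs^{n_0}$ for small $s$, with $n_0\doteq2d$.

\emph{[Proof of \eqref{eq:local2} in Cases I--III]} Let $\Theta\doteq(1-\delta\tau)_+$ and $\tilde v\doteq\Theta v+(1-\Theta)\hat v$. Where $\Theta_s=0$, note that $\tilde g_s=g[\hat v]_s$. Where $\Theta_s>0$, note that $s\ge e^{-1/\delta}$, so that $\ve\le\delta s^{n_0}$ for small $\ve$, and $|v|+|\hat v|\le Cs^q$ on $[0,s]$. Freeze the weight at such an $s$, by setting $\bar v\doteq\Theta_sv+(1-\Theta_s)\hat v$. Then $\bar v_s=\tilde v_s$, and
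\[
\int_0^s|\tilde v-\bar v|\,d\sigma\le C\delta s^q\int_0^s\log(s/\sigma)\,d\sigma=C\delta s^{q+1}.
\]
By \eqref{eq:gap}, $|g[\tilde v]_s-g[\bar v]_s|\le C\delta s^{q+1}\,(\sup_{\sigma\le s}|k(s,\sigma)|+s^{q+1})\le C\delta s^{n_0}$. Concavity of $g[\cdot]_s$ now gives
\[
\tilde g_s\ge\Theta_s\,(g_s)_++(c\tau-C)\,\delta s^{n_0},
\]
which implies \eqref{eq:local2} for small $s_0$.

\emph{[Case IV: $p\ge2d$, $\gamma=0$]} The reference signal now supplies no margin. Set $s_\ve\doteq\ve^{1/(2d)}$, and let $w\doteq s^{-d}(v-\hat v)$ for $s\in[s_\ve,s_*]$, with $w\doteq0$ for other $s\in(0,1]$. By \eqref{eq:vbound}, $|w|\le C$. By \eqref{eq:gap}, $|g[\hat v+s^dw]-g|\le Cs_\ve$ on $[s_\ve,s_*]$. Hence \eqref{eq:normal} implies that
\[
\Gamma(w)\ge-Ce^{-\tau}\quad\text{for}\quad0\le\tau\le\bar T\doteq\frac{\log(1/s_\ve)}{2d+1},
\]
the range $s>s_*$ being covered by boundedness. Apply Lemma \ref{lem:model} with $T\doteq\bar T/\Lambda$, and let $\vartheta$, $\Theta$, $\pi$, $j$ be as described there. For $\tau\ge1$,
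\[
c\delta\le\vartheta\le1-\Theta\le C\vartheta\le C\delta\tau .
\]
Set $\tilde w\doteq\Theta w+\pi$ and
\[
\tilde v\doteq\hat v+s^d\tilde w=\Theta v+(1-\Theta)\hat v+s^d\pi .
\]
As $\vartheta/\tau$ is non-increasing in $\tau$, $\int_0^s\vartheta\,d\sigma\le2s\vartheta$. Thus \eqref{eq:E} gives $|\mathcal E(\tilde w)-\Theta\,\mathcal E(w)|\le Cs\vartheta$. By \eqref{eq:normal} and Lemma \ref{lem:model},
\[
\tilde g\ge\Theta\,(g_+-Cs_\ve)+\vartheta s^{2d}\,(c\tau^{-2j}-Cs).
\]
Where $\Theta>0$, note that $s^{2d+1}\ge s_\ve^{1/\Lambda}$, so that $s_\ve=o(\delta s^{2d+1})$ as $\ve\to0$. This proves \eqref{eq:local2} with $n_0\doteq2d+1$.

\emph{[Proof of \eqref{eq:local1}]} In all four cases, $\tilde v=\Theta v+(1-\Theta)\hat v+e$, where $e_0=0$, $|\dot e|+(1-\Theta)\le C\delta\tau$, and $|s\dot\Theta|\le C\delta$. As $|v-\hat v|\le C\sqrt s$, it follows that $|\tilde v-v|\le C\delta$, and hence $|\tilde\xi-\xi|\le C\delta$. Also,
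\[
\dot{\tilde v}-\Theta\dot v=\dot\Theta\,(v-\hat v)+(1-\Theta)\,\dot{\hat v}+\dot e
\]
has $L^2$ norm $O(\delta)$, because $\|(v-\hat v)/s\|\le2\|\dot v-\dot{\hat v}\|$ by Hardy's inequality. Thus $\|\tilde u-\Theta u\|\le C\delta$.
\end{proof}

\subsection{Global repair and convergence rates}

\begin{lemma}
\label{lem:global}
Let $x\in\dom\W_t$ and $Z\ne\emptyset$, and set $D_s\doteq\min(\frac12,\operatorname{dist}(s,Z))$. There is an $n_0\ge1$ such that, for all small $\ve$ and every $\ve$-feasible input $u$, some input $\tilde u$ satisfies \eqref{eq:local1} on $[0,t]$, together with
\[
\tilde g\ge c\,\delta D^{n_0},\qquad\int_0^t-\log\tilde g\,ds\le\int_0^t-\log(g_++\ve)\,ds+C\delta .
\]
\end{lemma}
\begin{proof}
Let $\hat u$ be the input from Lemma \ref{lem:contact}. At any $s\in Z\setminus\{0\}$, $\hat\xi_s=\Pi\xi_s$ is a unit vector, so that $|\xi_s-\hat\xi_s|^2\le\ve$. By steering, a change of norm $O(\sqrt\ve)$ in $u$ yields an input $u^1$ with $\xi^1=\hat\xi$ on $Z$ and $|g^1-g|\le C\sqrt\ve$.

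Apply Lemma \ref{lem:local} to $u^1$ on each side of each point of $Z$ within $[0,t]$, with $\ve^{1/3}$, $\bar U+1$ in place of $\ve$, $\bar U$. On the left-hand sides, use the time reversed plant $(-A,-B)$. Take $s_0$ small enough that the resulting neighbourhoods of the points of $Z$ are separated, and let $n_0$ be the largest exponent obtained. At each outer end point, the new state differs from $\xi^1$ by an element of $\cR$ of size $O(\delta)$. Remove this difference by steering on a fixed adjacent interval. The resulting input $u^2$ satisfies \eqref{eq:local1} on $[0,t]$. Outside these neighbourhoods, $g^2\ge g^1-C\delta$ and $\hat g\ge c$.

Set $\tilde u\doteq(1-C_2\delta)\,u^2+C_2\delta\,\hat u$, with $C_2$ a large constant. This preserves \eqref{eq:local1}, and concavity of the gap yields
\[
\tilde g\ge\Theta\,g^1_++c\,\delta D^{n_0}\ \text{ on }[0,t],\qquad\Theta\doteq\big(1-C\delta\log(1/D)\big)_+ .
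\]
Where $D\ge\delta^2$, note for small $\ve$ that $\Theta\ge\frac12$ and $\sqrt\ve=o(\delta D^{n_0})$. Hence $\tilde g\ge\Theta\,(g_++\ve)$ there, and the integral of $-\log\Theta$ over this set is $O(\delta)$. The set where $D<\delta^2$ adds at most $C\delta^2\log(1/\delta)$ to the difference of the two integrals, as $\tilde g\ge c\delta D^{n_0}$ and $g_++\ve\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The map $\rho\mapsto K\rho+\Phi^M(\rho)$ is convex and non-decreasing, so that $J^M-\frac\kappa2\|\cdot\|^2$ is convex. Hence
\[
\tfrac\kappa2\|u^*-u^{M*}\|^2\le J^M(u^*)-J^M(u^{M*})\le E_M(x).
\]
For the second inequality, it may be assumed by Theorem \ref{thm:exact} that $Z\ne\emptyset$. By \eqref{eq:PhiM} and \eqref{eq:apriori}, the gap $g$ of $u^{M*}$ is bounded and $\frac12$-H\"older, uniformly in $M$, and $\int_0^tg_-\,ds\le C/L$. Consequently $(\max g_-)^3\le C/L$, and $u^{M*}$ is $\ve$-feasible with $\ve\doteq CL^{-1/3}\ge1/L$. Lemma \ref{lem:global} and \eqref{eq:PhiM} now give $\W_t(x)\le J(\tilde u)\le J^M(u^{M*})+C\delta$.
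\end{proof}

\begin{corollary}
\label{cor:rate}
If $x\in\dom\W_t$ is critical, then $E_M(x)=(\log M)^{-1+o(1)}$. Moreover, there is an $n_1$ such that $\|u^{M*}-u^*\|\ge c\,(\log M)^{-n_1}$ for all large $M$.
\end{corollary}
\begin{proof}
The first assertion combines Theorems \ref{thm:lower} and \ref{thm:upper}. For the second, apply Lemma \ref{lem:global} to $u^*$ with a fixed $\ve$, to obtain $\tilde u$ with $\tilde g\ge cD^{n_0}$. Set $n_1\doteq n_0+2$, $\Delta\doteq\|u^{M*}-u^*\|+1/L$, and $\lambda\doteq\Delta^{1/n_1}$, so that $\lambda\le\frac12$ for large $M$. The gap $g$ of $u\doteq(1-\lambda)u^*+\lambda\tilde u$ satisfies, by \eqref{eq:PhiM},
\[
\Phi(1-g)-\Phi^M(1-g^{M*})\le\log\frac{g^*+C\Delta}{(1-\lambda)g^*+\lambda\tilde g}\le2\lambda+C\Big(\frac{\Delta}{\lambda\tilde g}\Big)^{1/(n_0+1)} .
\]
The integral of the right-hand side is $O(\lambda)$, as is the difference of the quadratic costs. Hence $c/\log M\le E_M(x)\le J(u)-J^M(u^{M*})\le C\Delta^{1/n_1}$.
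\end{proof}

\section{Illustrative examples}
\label{sec:examples}

In both examples, $K$, $\kappa$, $\Psi$ are arbitrary as in \eqref{eq:W}. The horizon is any $t$ for which $\W_t(x)<\infty$, which includes all small $t$ by Lemma \ref{lem:hidden}.

\medskip
{\bf Example I:} \emph{A triple integrator.} Let
\[
A\doteq\begin{bmatrix}0&1&0\\0&0&2\\0&0&0\end{bmatrix},\qquad B\doteq\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad x\doteq\begin{bmatrix}0\\1\\0\end{bmatrix}.
\]
Then $\langle x,Fx\rangle=0$, $|Fx|=1$, $F^2=0$, and $|G'x|=2$, so that $x$ is critical. Theorem \ref{thm:lower} and Corollary \ref{cor:rate} apply. In particular, neither the values nor the optimal controls converge at any algebraic rate in $M$.

\medskip
{\bf Example II:} \emph{An open set of plants.} Let $n=4$, $Ax\doteq(x_2,x_3,x_4,0)'$, and $B\doteq(0,0,0,1)'$. The equations in \eqref{eq:critical} reduce to $x_4=0$ and
\[
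x_1^2+x_2^2+x_3^2=1,\qquad x_2\,(x_1+x_3)=0,\qquad x_2^2+x_1x_3+\tfrac34x_3^2=0 .
\]
These hold at $x=(-\frac35,0,\frac45,0)'$, where $|G'x|=\frac45$. The three gradients there are $\frac25(-3,0,4)$, $\frac15(0,1,0)$, and $\frac15(4,0,3)$, which are linearly independent. The equations in \eqref{eq:critical} depend smoothly on $(A,B)$. By the implicit function theorem, every plant in a neighbourhood of this one in $\R^{4\times4}\times\R^{4\times1}$ has a critical state, at which the same conclusions hold.

\section{Conclusions}
\label{sec:conc}

For the logarithmic barrier on a ball and an initial state of finite cost, the truncated game of \cite{DMC} is eventually exact when contact with the boundary can be avoided. Otherwise its error is positive and $O((\log M)^{-\theta})$ for every $\theta<1$. At critical states the error is at least $c/\log M$, so that no exponent larger than one is possible in general. Whether $O(1/\log M)$ always holds has not been settled here.

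\appendix
\section{Repair in logarithmic time}

Let $Q$ be a real monic Hurwitz polynomial of degree $d\ge1$. Let $N\ne0$ be a real polynomial row vector of degree at most $d$ that vanishes to order $j\ge1$ at the origin. With $\pa\doteq-d/d\tau$, define $\cP$ and $\Gamma$ by \eqref{eq:Gamma}, and note that $\cP w(\tau)$ depends only on the restriction of $w$ to $[\tau,\infty)$. Given $\theta\in(0,1)$ and $T\ge2$, set
\[
\vartheta(\tau)\doteq\min\{1,(\tau/T)^\theta\},\qquad\Theta\doteq(1-\vartheta)^{d+2}.
\]

\begin{lemma}
\label{lem:model}
Given $C_0>0$, there exist $\Lambda\ge8$, $\tau_0\ge2$, and $c,C>0$, independent of $T$, with the following property. Suppose that $w$ is measurable, $|w|\le C_0$ on $[0,\infty)$, and $\Gamma(w)\ge-C_0e^{-\tau}$ on $[0,\Lambda T]$. Then there is a Lipschitz function $\pi$ on $[\tau_0,\infty)$ such that, almost everywhere,
\[
|\pi|+|\pa\pi|\le C\vartheta,\qquad\Gamma(\Theta w+\pi)\ge\Theta\,\Gamma(w)+c\,\vartheta\,\tau^{-2j}.
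\]
\end{lemma}

The obstacle is that $\Theta$ does not commute with $\cP$. The resulting error is concentrated at the imaginary zeros of $N$, and is not small relative to the available margin. It is removed by a correction whose effect on $\Gamma$ has a favourable sign.

\begin{proof}
Set $\bar T\doteq\Lambda T$, $f\doteq-\cP w=-N(\pa)\chi$, $b(\tau)\doteq\vartheta(\tau)\,\tau^{-j}$, and $\zeta\doteq\tau_0^{-1/2}+\Lambda^{-1}$. Until the last step, constants are independent of $\Lambda$ and $\tau_0$.

For $\tau<T$, the function $1-\vartheta$ and all of its $\pa$-derivatives are nonnegative. Hence $\Theta$ is of class $C^{d+1}$ for $\tau>0$, vanishes for $\tau\ge T$, and satisfies
\begin{equation}
0\le\pa^r\Theta\le C\vartheta\,\tau^{-r},\qquad1\le r\le d+1.
\label{eq:Theta}
\end{equation}
Let $Ih(\tau)\doteq\int_\tau^\infty h$, so that $\pa Ih=h$. As $b(2\tau)\le2^{\theta-1}b(\tau)$ and $\theta<1$, summation over dyadic intervals shows that
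\begin{equation}
\int_R^{2R}|h|\le b(R)\,R^{1-r}\ \ \forall R\ge1\quad\Longrightarrow\quad|I^lh|\le Cb\,\tau^{l-r}\ \ \text{for }\tau\ge1,\ 1\le l\le r.
\label{eq:dyadic}
\end{equation}

\emph{[Step 1: decay]} For $R\in(0,\bar T)$, let $\varrho\doteq\min(R,\bar T-R)$ and $J_a\doteq[R-a\varrho,R+a\varrho]$. Define the finite number $S\doteq1+\sup_R\varrho^{2j-1}\int_{J_{1/4}}|w|^2$. The terms with $\varrho\le1$ are bounded by $C$, so suppose that $\varrho\ge1$. The interval $J_{3/4}$ is covered by a bounded number of intervals of the form $J_{1/4}$, with comparable values of $\varrho$. As $Q$ is Hurwitz,
\[
\sum_{l\le d}\|\pa^l\chi\|_{L^2(J_{1/2})}\le C\|w\|_{L^2(J_{3/4})}+Ce^{-c\varrho}\le C\sqrt S\,\varrho^{1/2-j}.
\]
Let $\varphi\ge0$ be a rescaled smooth bump, equal to one on $J_{1/4}$ and supported in $J_{1/2}$. Then $|N(-\pa)\varphi|\le C\varrho^{-j}$. Since $f+C_0e^{-\tau}\ge|w|^2$, integration by parts gives
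\[
\int_{J_{1/4}}|w|^2\le\int_{J_{1/4}}(f+C_0e^{-\tau})\le-\int[N(-\pa)\varphi]\,\chi+Ce^{-\varrho/2}\le C\sqrt S\,\varrho^{1-2j}.
\]
Thus $S\le C\sqrt S$, and so $S\le C$. The last two displays, and the Sobolev inequality on unit intervals, now yield
\begin{equation}
\int_R^{2R}\Big(|f|+\sum_{l\le d}|\pa^l\chi|^2\Big)\le CR^{1-2j},\qquad\sum_{l<d}|\pa^l\chi(\tau)|\le C\tau^{1/2-j},
\label{eq:decay}
\end{equation}
for $1\le R\le\bar T/4$ and $1\le\tau\le\bar T/2$. In particular, for $l<d$ and $1\le r\le d+1$, the product $\pa^l\chi\,\pa^r\Theta$ is $O(b\tau^{-1/2})$, and satisfies the hypothesis of \eqref{eq:dyadic} up to a constant.

\emph{[Step 2: commuting the weight]} Let $N_r\doteq N^{(r)}/r!$. For $\omega\in\R$, let $j_\omega\ge0$ be the order of vanishing of $N$ at $i\omega$, and set
\[
n_\omega\doteq N_{j_\omega}(i\omega),\qquad q_\omega\doteq\bar n_\omega'/|n_\omega|^2,\qquad e_\omega(\tau)\doteq e^{-i\omega\tau},
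\]
so that $n_\omega q_\omega=1$ and $\pa e_\omega=i\omega e_\omega$. For $1\le r\le d$, the real rational matrix
\[
\mathcal L_r(z)\doteq\frac{N(-z)'\,N_r(z)}{N(z)\,N(-z)'}
\]
satisfies $N\mathcal L_r=N_r$, is $O(z^{-r})$ at infinity, and has the expansion
\begin{equation}
\mathcal L_r(z)=\tbinom{j_\omega}{r}\,q_\omega n_\omega\,(z-i\omega)^{-r}+O(|z-i\omega|^{1-r}),\qquad z\to i\omega .
\label{eq:pole}
\end{equation}
Let it act on compactly supported functions via partial fractions, with $(\pa-\lambda)^{-1}$ integrating from $+\infty$ if $\operatorname{Re}\lambda\le0$, and from $-\infty$ otherwise. Poles off the imaginary axis then give exponentially decaying kernels, while $(\pa-i\omega)^{-l}h=e_\omega I^l(\bar e_\omega h)$.

Let $h_r$ be $\chi\,\pa^r\Theta$ multiplied by a fixed smooth function that vanishes for $\tau\le1$ and equals one for $\tau\ge2$. Define
\[
w_1\doteq Q(\pa)\Big[\Theta\chi+\sum_{r=1}^d(-1)^r\mathcal L_r(\pa)\,h_r\Big].
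\]
Leibniz's rule gives $\Theta\,N(\pa)\chi=\sum_{r\ge0}(-1)^rN_r(\pa)(\chi\,\pa^r\Theta)$, so that $-\cP w_1=\Theta f$ for $\tau\ge2$. For any weight $\psi$ that vanishes for large $\tau$, the same rule gives
\begin{equation}
\cC^l_\psi X\doteq\sum_{r=1}^l(-1)^r\tbinom lr\,I^r(X\,\pa^r\psi)=I^l(\psi\,\pa^lX)-\psi X .
\label{eq:comm}
\end{equation}
Expand $Q\mathcal L_r$ in partial fractions. Its polynomial part has degree less than $d$. By Step 1, this part and the poles off the imaginary axis contribute $O(b\tau^{-1/2})$ to $w_1$, as does $Q(\pa)(\Theta\chi)-\Theta w$. By \eqref{eq:dyadic}, the same is true of the terms $(z-i\omega)^{-l}$ with $l<r$. Hence \eqref{eq:pole} yields, for $\tau\ge\tau_0$,
\begin{equation}
w_1-\Theta w=\sum_{j_\omega\ge1}Q(i\omega)\,q_\omega e_\omega\,m_\omega+O(\zeta b),
\label{eq:w1}
\end{equation}
where $m_{\omega,l}\doteq\cC^l_\Theta(\bar e_\omega N_l(i\omega)\chi)$ and $m_\omega\doteq m_{\omega,j_\omega}$. Differentiating the same terms, and using boundedness of $\pa^l\chi$ for $l\le d$, shows that $w_1-\Theta w$ is Lipschitz with derivative $O(\vartheta)$. Also, by \eqref{eq:dyadic} and \eqref{eq:decay},
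\begin{equation}
|m_\omega|\le Cb,\qquad\int_R^{2R}|\pa m_\omega|^2\le C\,b(R)^2/R .
\label{eq:m}
\end{equation}

\emph{[Step 3: the amplitudes in terms of $f$]} Let $\psi\ge0$ be a rescaled smooth cutoff, equal to one on $[0,\bar T/4]$ and zero beyond $\bar T/2$. For $\omega\in\R$ and $1\le l\le j$, set
\[
f_\omega\doteq\psi\,\bar e_\omega f,\qquad H_{\omega,l}\doteq-\cC^l_\Theta I^lf_\omega=\Theta\,I^lf_\omega-I^l(\Theta f_\omega),\qquad H_\omega\doteq H_{\omega,j}.
\]
By \eqref{eq:decay}, $|I^rf_\omega|\le C\tau^{r-2j}$ for $1\le r\le j$. Consequently, by \eqref{eq:Theta} and \eqref{eq:dyadic},
\begin{equation}
\pa^lH_{\omega,l}=\sum_{r=1}^l\tbinom lr\,\pa^r\Theta\;I^rf_\omega,\qquad|\pa^rH_{\omega,l}|\le Cb\,\tau^{l-j-r}\quad(0\le r\le l).
\label{eq:H}
\end{equation}
It is claimed that, for $\tau\ge\tau_0$,
\begin{equation}
m_{\omega,l}=H_{\omega,l}+O(\zeta b),\qquad1\le l\le\min(j,j_\omega).
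\label{eq:mH}
\end{equation}
To see this, write $N(z)=(z-i\omega)^l\,[N_l(i\omega)+(z-i\omega)N^\flat(z)]$, and set
\[
Y\doteq\bar e_\omega N^\flat(\pa)\chi,\qquad X\doteq\bar e_\omega N_l(i\omega)\chi+\pa Y .
\]
Then $\pa^lX=-\bar e_\omega f$. By \eqref{eq:comm} and \eqref{eq:decay},
\[
X=-I^lf_\omega-\cC^l_\psi X=-I^lf_\omega+O(\bar T^{-j})\quad\text{on }[1,T].
\]
As $\bar T^{-j}\le\Lambda^{-1}\tau^{-j}$ there, \eqref{eq:dyadic} gives $\cC^l_\Theta X=H_{\omega,l}+O(b/\Lambda)$. Moreover, by Step 1,
\[
I^r(\pa Y\,\pa^r\Theta)=I^{r-1}(Y\,\pa^r\Theta)-I^r(Y\,\pa^{r+1}\Theta)=O(b\tau^{-1/2}).
\]
Since $m_{\omega,l}=\cC^l_\Theta(X-\pa Y)$, the claim follows. Together, \eqref{eq:H} and \eqref{eq:mH} imply that
\begin{equation}
\begin{aligned}
m_\omega&=O(\zeta b)&&\text{if }1\le j_\omega<j,\\
m_\omega&=H_\omega+O(\zeta b)&&\text{if }j_\omega=j,\\
H_\omega&=O(\zeta b)&&\text{if }j_\omega>j,
\end{aligned}
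\label{eq:three}
\end{equation}
where the last line holds because $m_{\omega,j}=0$ in that case.

\emph{[Step 4: a correction of favourable sign]} Fix $\eta\in(0,1)$, and let $C_\eta$, $O_\eta$ indicate dependence on it. Given a smooth probability density $\varphi_\eta$ supported in $[1,1+\eta]$, write $h^\eta(\tau)\doteq\int h(\lambda\tau)\,\varphi_\eta(\lambda)\,d\lambda$. If $|h|\le b$ on $[\tau_0,\infty)$, then $|\pa^rh^\eta|\le C_\eta b\,\tau^{-r}$ there, for each fixed $r$. By \eqref{eq:m} and \eqref{eq:H},
\begin{equation}
|m_\omega-m_\omega^\eta|+|H_\omega-H_\omega^\eta|\le C\sqrt\eta\,b .
\label{eq:moll}
\end{equation}
Choose a nonnegative trigonometric polynomial $\mathcal F(\sigma)=\sum_{\omega\in\Omega}c_\omega e^{i\omega\sigma}$, with $c_\omega=c_{-\omega}\in(0,1]$, such that $\omega\in\Omega$ and $c_\omega\ge1-\eta$ whenever $j_\omega\ge1$. A product of Fej\'er kernels of high order, one for each element of a basis of the group generated by these finitely many frequencies, has this property. With sums taken over $\Omega$, define the real functions
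\[
\chi_2\doteq\sum_{j_\omega\le j}c_\omega\,q_\omega e_\omega\,\pa^{\,j-j_\omega}H^\eta_\omega+\sum_{j_\omega>j}q_\omega e_\omega\,m^\eta_\omega,\qquad w_2\doteq w_1-Q(\pa)\chi_2 .
\]
Each derivative that falls on a mollified amplitude gains a factor $\tau^{-1}\le\zeta$. Hence, by \eqref{eq:w1}, \eqref{eq:three}, and \eqref{eq:moll},
\begin{equation}
|w_2-\Theta w|\le(C\sqrt\eta+C_\eta\zeta)\,b,\qquad|\pa(w_2-\Theta w)|\le C_\eta\vartheta .
\label{eq:w2}
\end{equation}
Similarly, as $N(i\omega+z)\,q_\omega=z^{j_\omega}+O(z^{j_\omega+1})$,
\[
N(\pa)\chi_2=\sum_{j_\omega\le j}c_\omega e_\omega\,\pa^jH^\eta_\omega+O_\eta(\zeta b\,\tau^{-j})=\sum_{\omega\in\Omega}c_\omega e_\omega\,\pa^jH^\eta_\omega+O_\eta(\zeta b\,\tau^{-j}),
\]
where the second equality uses the last line of \eqref{eq:three}. By \eqref{eq:H}, the value of the complete sum at $\tau$ is
\[
\sum_{r=1}^j\tbinom jr\int\varphi_\eta(\lambda)\,\lambda^j\,(\pa^r\Theta)(\lambda\tau)\int_{\lambda\tau}^\infty\frac{(\sigma-\lambda\tau)^{r-1}}{(r-1)!}\,\mathcal F(\sigma-\tau)\,\psi(\sigma)f(\sigma)\,d\sigma\,d\lambda .
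\]
Every factor other than $f$ is nonnegative, and $f(\sigma)\ge-C_0e^{-\sigma}$ on the support of $\psi$. The sum is therefore at least $-C_\eta\vartheta e^{-\tau}$, and so
\begin{equation}
-\cP w_2=\Theta f+N(\pa)\chi_2\ge\Theta f-C_\eta\zeta\,\vartheta\tau^{-2j}.
\label{eq:Pw2}
\end{equation}

\emph{[Step 5: a positive margin]} The smooth function $\vartheta^\sharp\doteq(\tau/(\tau+T))^\theta$ lies between $\vartheta/2$ and $\vartheta$, and satisfies $|\pa^r\vartheta^\sharp|\le C\vartheta\tau^{-r}$. Set $w_3\doteq-Q(\pa)\,q_0\,I^j(\vartheta^\sharp\tau^{-2j})$. By \eqref{eq:dyadic}, there is a constant $C_1$ such that
\[
|w_3|+|\pa w_3|\le C_1b,\qquad-\cP w_3\ge(\tfrac12-C\zeta)\,\vartheta\tau^{-2j}.
\]
For $\mu\in(0,1)$, define $\pi\doteq w_2-\Theta w+\mu w_3$. By convexity, and as $1-\Theta\ge\vartheta$,
\[
|\Theta w+\pi|^2\le\Theta|w|^2+|\pi|^2/\vartheta .
\]
Combining this with \eqref{eq:w2} and \eqref{eq:Pw2}, and noting that $b^2/\vartheta=\vartheta\tau^{-2j}$,
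\[
\Gamma(\Theta w+\pi)-\Theta\,\Gamma(w)\ge\Big[\tfrac\mu2-C_\eta\zeta-\big(C_1\mu+C\sqrt\eta+C_\eta\zeta\big)^2\Big]\,\vartheta\tau^{-2j}.
\]
Choose $\mu$ small, then $\eta$ small, and finally $\tau_0$ and $\Lambda$ large, so that the bracket is at least $\mu/4$. The bounds on $\pi$ and $\pa\pi$ follow from \eqref{eq:w2} and those on $w_3$.
\end{proof}

\begin{thebibliography}{99}\itemsep=0mm
\bibitem{DMC} P.M. Dower, W.M. McEneaney, and M. Cantoni, ``Game representations for state constrained continuous time linear regulator problems,'' arXiv:1904.05552, 2019.
\bibitem{BD} V. Basco and P.M. Dower, ``A two-player game representation for a class of infinite horizon control problems under state constraints,'' arXiv:1912.08554, 2019.
\bibitem{HS} J. Hauser and A. Saccon, ``A barrier function method for the optimization of trajectory functionals with constraints,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2006.
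\bibitem{FE} C. Feller and C. Ebenbauer, ``Relaxed logarithmic barrier function based model predictive control of linear systems,'' arXiv:1503.03314, 2015.
\bibitem{Mal} P. Malisani, ``Interior point methods in optimal control problems of affine systems: convergence results and solving algorithms,'' arXiv:2308.16554, 2023.
\bibitem{Son} H.M. Soner, ``Optimal control with state-space constraint I,'' \emph{SIAM J. Control Optim.}, vol. 24, pp. 552--561, 1986.
\bibitem{RV} F. Rampazzo and R.B. Vinter, ``A theorem on existence of neighbouring trajectories satisfying a state constraint, with applications to optimal control,'' \emph{IMA J. Math. Control Inform.}, vol. 16, pp. 335--351, 1999.
\bibitem{BBV} P. Bettiol, A. Bressan, and R.B. Vinter, ``On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples,'' \emph{SIAM J. Control Optim.}, vol. 48, 2010.
\bibitem{CKR} G. Colombo, N.T. Khalil, and F. Rampazzo, ``Rotational controls and uniqueness of constrained viscosity solutions of Hamilton-Jacobi PDE,'' arXiv:2110.08530, 2021.
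\bibitem{WP} T. Wang and J.-S. Pang, ``Global error bounds for convex quadratic inequality systems,'' \emph{Optimization}, vol. 31, 1994.
\bibitem{LLP} S.B. Lindstrom, B.F. Louren\c{c}o, and T.K. Pong, ``Error bounds, facial residual functions and applications to the exponential cone,'' \emph{Math. Program.}, vol. 200, 2023.
\bibitem{LLLP} Y. Lin, S.B. Lindstrom, B.F. Louren\c{c}o, and T.K. Pong, ``Tight error bounds for log-determinant cones without constraint qualifications,'' arXiv:2403.07295, 2024.
\bibitem{MP} E. Mitidieri and S.I. Pohozaev, ``A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities,'' \emph{Proc. Steklov Inst. Math.}, vol. 234, 2001.
\bibitem{Bes} A.S. Besicovitch, \emph{Almost Periodic Functions}. Cambridge University Press, 1932.
\end{thebibliography}

\end{document}
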